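# A Linear-Size Rule for Approximate Minima of Nearly Convex Lattice Functions and Applications to Inf-Convolution in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ and $g$ be functions with finite domains in $\mathbb Z^d$, $d$ fixed, which are close to their convex hulls. We cover all the nearly optimal splittings $z=x+y$ in their inf-convolution by products of sets of approximate minima of linear perturbations of $f$ and $g$ over parallelotopes. The total size of these sets is linear in the size $N$ of the domain of $f\Box g$. For integer-valued functions on boxes, within a given distance $\Delta\ge1$ of convex functions, this yields an exact deterministic computation of $f\Box g$ in $O(N\log^3N+N\Delta\log(N\Delta))$ operations. Such bounds were known for $d=1$. In that case we show that, at the cost of logarithmic factors, one of the two functions may be arbitrary.

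**Key words:** Approximate minimizer, inf-convolution, deconvolution, discrete convexity, economic covering, min-plus convolution.

## 0. Introduction

When a function differs from a convex one by a bounded error, its exact minima can only be located among the approximate minima of the convex function. It is therefore useful to have compact descriptions of the sets

$$\varepsilon\text{-argmin}_U\,\varphi=\{x\in U:\varphi(x)\le\inf\nolimits_U\varphi+\varepsilon\}.$$

We omit $U$ when it is the whole space.

Throughout, $f,g:\mathbb Z^d\to\mathbb R\cup\{+\infty\}$ have finite nonempty domains $A$ and $B$. For $z\in A+B$ we set

$$\varphi_z(x)=f(x)+g(z-x),\qquad h(z)=(f\Box g)(z)=\min_{\mathbb Z^d}\varphi_z .$$

Extend $f$ by $+\infty$ to $\mathbb R^d$, so that its biconjugate $f^{**}$ is its convex hull. The *defect* of $f$ is

$$\delta(f)=\max\{f(x)-f^{**}(x):x\in\mathbb Z^d\cap\operatorname{co}A\}.$$

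It is finite exactly when $A=\mathbb Z^d\cap\operatorname{co}A$. For $w\in\mathbb R^d$ we write $f-w$ for $f-\langle w,\cdot\rangle$.

Volle [12] gave calculus rules for approximate minima which need no convexity. His rule for a sum with a dual variable ([12], Prop. 1.15) takes the following form here.

**PROPOSITION 0.1.** *Let $z\in A+B$, $w\in\mathbb R^d$, $\varepsilon\ge0$, and $\gamma=f^*(w)+g^*(w)-\langle w,z\rangle+h(z)$. Then $\gamma\ge h(z)-h^{**}(z)$, and*

$$\varepsilon\text{-argmin}\,\varphi_z=\bigcup_{\substack{\varepsilon_1,\varepsilon_2\ge0\\ \varepsilon_1+\varepsilon_2=\varepsilon+\gamma}}\varepsilon_1\text{-argmin}(f-w)\cap\big(z-\varepsilon_2\text{-argmin}(g-w)\big).\tag{1}$$

*Proof.* The inequality follows from $h^*=f^*+g^*$. For $x+y=z$, the nonnegative numbers $f(x)-\langle w,x\rangle+f^*(w)$ and $g(y)-\langle w,y\rangle+g^*(w)$ have sum $\varphi_z(x)-h(z)+\gamma$. ∎

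The functions $f-w$ and $g-w$ do not depend on $z$, so one dual variable may serve many points. There can be as many as $|A||B|$ nearly optimal splittings in all. This suggests our question: *can the dual variables be shared so well that all these splittings are covered using sets of approximate minima of total size $O(|A+B|)$, with a tolerance of order $\varepsilon+\delta(f)+\delta(g)$?*

With global minima, as in (1), the answer is negative as soon as $d\ge2$.

**EXAMPLE 0.2.** On $\{-n,\dots,n\}^2$, $n\ge1$, let $f(x)=T|x_1-x_2|$ and $g(y)=T|y_1+y_2|$, with $T>0$. Both defects vanish. We have $h(0,0)=h(2,0)=0$, whereas $h(1,0)=T$ by parity. At $z=(1,0)$, every $w$ therefore gives $\gamma\ge T$.

In Section 1 we show that the answer is positive in every fixed dimension if the minima are taken over suitable parallelotopes, possibly of lower dimension (Theorem 1.4). Neither the gap $\gamma$ nor the magnitude of $f$ and $g$ enters the bound.

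In Section 2 we construct these sets quickly for integer-valued functions on boxes, and deduce an algorithm for $f\Box g$ (Theorem 2.4). It extends to all fixed dimensions a theorem of Bringmann and Cassis [5] on sequences. For sequences, we also remove their assumption on one of the two functions (Theorem 2.5).

## 1. A Calculus Rule of Linear Size

We fix a real number $\varepsilon\ge\delta(f)+\delta(g)$ and put

$$F=f^{**},\quad G=g^{**},\quad \Phi(x,y)=F(x)+G(y),\quad \Phi_z(x)=\Phi(x,z-x).$$

These functions are convex, and

$$\Phi_z\le\varphi_z\le\Phi_z+\varepsilon,\qquad\text{hence}\qquad\Phi_z\ge h(z)-\varepsilon,\qquad\text{on }\mathbb Z^d.\tag{2}$$

By Example 0.2, the last inequality can fail badly outside $\mathbb Z^d$.

For a linearly independent family $v=(v_1,\dots,v_k)$, let $\Pi(v)=\{\sum t_iv_i:|t_i|\le1\}$, with $\Pi(\emptyset)=\{0\}$. If $v$ is a basis of the span of a finite set $R$, chosen in $R$ with maximal $k$-dimensional volume, then $R\subset\Pi(v)$ by Cramer's rule.

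We write $\#M=|M\cap\mathbb Z^d|$. For $M$ compact, convex and symmetric,

$$\#(tM)\le(2t+1)^d\,\#M\qquad(t\ge1).\tag{3}$$

Indeed, take a maximal set $S$ of integer points of $tM$ whose pairwise differences lie outside $M$. The sets $s+\frac12M$, $s\in S$, are disjoint and contained in $(t+\frac12)M$. Comparing volumes in the span of $M$ gives $|S|\le(2t+1)^d$, and the sets $s+M$ cover $tM\cap\mathbb Z^d$.

The following constants will be used:

$$\rho=10\varepsilon,\qquad m=800d^3,\qquad\Lambda=md^2+1,\qquad\lambda=9\Lambda^2,\qquad\kappa=400d\lambda .$$

### 1.1. CELLS

A *cell* is a quadruple $(z,q,a,M)$, where $z\in A+B$, $q\in\{1,m,\dots,m^d\}$, $a\in\mathbb Z^d$, and $M=\Pi(v_1,\dots,v_k)$ with all $v_i\in4q\mathbb Z^d$, such that

$$\Phi_z\le h(z)+\rho\quad\text{on }a+M,\tag{4}$$

$$x\in a+q\mathbb Z^d\ \text{ and }\ \Phi_z(x)\le h(z)+3\rho\quad\Longrightarrow\quad x\in a+\Lambda M.\tag{5}$$

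Thus $M$ gives, up to a constant factor, the shape of the approximate minima in one congruence class, and $a$ is an integer centre for them.

**PROPOSITION 1.1.** *For each $z\in A+B$ and each $x\in9\varepsilon\text{-argmin}\,\varphi_z$, there is a cell $(z,q,a,M)$ with $a\equiv x\pmod q$.*

*Proof.* For $0\le j\le d+1$, set $\tau_j=(35+4d-4j)\varepsilon$ and

$$R_j=\{e\in m^j\mathbb Z^d:\varphi_z(x+e)\le\varphi_z(x)+\tau_j\}.$$

Choose an independent family $e^j=(e^j_i)_i$ in $m^j\mathbb Z^d$ such that

$$\varphi_z(x+e_i^j)\le\varphi_z(x)+\tau_j+4\varepsilon\ \text{ for all } i,\qquad R_j\subset2\Pi(e^j).\tag{6}$$

A basis of maximal volume in $R_j$ will do. The slack in (6) is for use in Section 2.

Since $\tau_{j+1}+4\varepsilon=\tau_j$, each $e_i^{j+1}$ belongs to $R_j$. The spans of $e^0,\dots,e^{d+1}$ therefore form a nonincreasing chain of $d+2$ subspaces. So for some $j\le d$, the families $e^j$ and $e^{j+1}$ span the same subspace $L$. Let $q=m^j$ and $k=\dim L$.

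The vectors $u_l=\frac4me_l^{j+1}$ lie in $4q\mathbb Z^d$ and form a basis of $L$. Rounding coordinates upwards in this basis, we find $s_{il}\in[0,1[$ such that

$$u_i'=\tfrac4me_i^j+\sum_ls_{il}u_l\ \in\ \sum_l\mathbb Zu_l\ \subset\ 4q\mathbb Z^d.\tag{7}$$

Among the $2k$ vectors $u_l,u_i'$, choose a basis $v$ of $L$ of maximal volume. Set $M=\Pi(v)$ and $a=x+\sum v_i$. All the $u_l$ and $u_i'$ lie in $M$, and $a\equiv x\pmod q$.

Each $v_i$ is a nonnegative combination of vectors from $e^j$ and $e^{j+1}$, of total weight at most $8d/m$. Every point of $a+M=x+\sum[0,2]v_i$ is thus obtained by adding to $x$ such a combination, of total weight at most $16d^2/m=1/(50d)$. As $\tau_0+4\varepsilon\le43d\varepsilon$, convexity and (6) give

$$\Phi_z\le\varphi_z(x)+\varepsilon\le h(z)+\rho\quad\text{on }a+M.$$

This is (4).

Now let $x'\in a+q\mathbb Z^d$ satisfy $\Phi_z(x')\le h(z)+3\rho$. Then $\varphi_z(x')\le\varphi_z(x)+31\varepsilon$, so $x'-x\in R_j\subset2\Pi(e^j)$. By (7), $e_i^j\in\frac{md}2M$, whence $x'-x\in md^2M$. Since $x-a\in M$, we obtain (5). ∎

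### 1.2. SHARING A DUAL VARIABLE

Let $\sigma=(z,q,a,M)$ be a cell, with $M=\Pi(v)$, and let $b=z-a$. By (4), $a+M\subset\operatorname{co}A$ and $b+M\subset\operatorname{co}B$. The integer points of these sets therefore belong to $A$ and $B$. Choose $w\in\mathbb R^d$ with

$$\langle w,v_i\rangle=\tfrac12\big(f(a+v_i)-f(a-v_i)\big)\qquad(1\le i\le k),$$

and define

$$U_\sigma=(a+\lambda M)\cap\mathbb Z^d,\qquad V_\sigma=(b+\lambda M)\cap\mathbb Z^d,$$

$$X_\sigma=\kappa\varepsilon\text{-argmin}_{U_\sigma}(f-w),\qquad Y_\sigma=\kappa\varepsilon\text{-argmin}_{V_\sigma}(g-w).$$

We also set $\beta=5d\lambda\rho$, so that $\kappa\varepsilon=8\beta$, and

$$\tilde F(u)=F(a+u)-F(a)-\langle w,u\rangle,\qquad\tilde G(u)=G(b+u)-G(b)-\langle w,u\rangle .$$

**LEMMA 1.2.** *We have $\tilde F\ge-\beta$ and $\tilde G\ge-\beta$ on $\lambda M$.*

*Proof.* By (2) and (4), $\Phi_z(a\pm v_i)-\Phi_z(a)\le2\rho$. That is,

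$$\tilde F(\pm v_i)+\tilde G(\mp v_i)\le2\rho.\tag{8}$$

Adding these two inequalities and using the convexity of $G$, we get $F(a+v_i)+F(a-v_i)-2F(a)\le4\rho$. By the choice of $w$,

$$\tilde F(\pm v_i)\le\tfrac12\big(f(a+v_i)+f(a-v_i)\big)-F(a)\le3\rho .$$

Convexity then gives $\tilde F(\pm v_i)\ge-3\rho$, and (8) gives $\tilde G(\pm v_i)\le5\rho$.

Both functions thus vanish at $0$ and are at most $5\rho$ on $\frac1dM\subset\operatorname{co}\{0,\pm v_i\}$. For $u\in\lambda M$, convexity yields $\tilde F(u)\ge-d\lambda\,\tilde F(-u/(d\lambda))\ge-\beta$. The same holds for $\tilde G$. ∎

The *colour* of a cell is the pair formed by $q$ and the class of $a$ modulo $2q$. There are at most $(d+1)(2m^d)^d$ colours.

The next proposition is the main step. Its model is the lemma of Ewald, Larman and Rogers [7] on overlapping Macbeath regions, which underlies the economic cap covering of Bárány and Larman [3]. That lemma cannot be applied to $h$, which may be far from convex. We use colours to keep the necessary midpoints in the lattice, a device familiar from the integer Helly theorem [4].

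**PROPOSITION 1.3.** *Let $\sigma=(z,q,a,M)$ and $\sigma'=(z',q,a',M')$ be cells of the same colour such that $z+\frac12M$ meets $z'+\frac12M'$. Then $M'\subset4\Lambda M$, and*

$$(a'+q\mathbb Z^d)\cap\varepsilon\text{-argmin}\,\varphi_{z'}\subset X_\sigma\cap(z'-Y_\sigma).$$

*Proof.* Write $z+u=z'+u'$ with $u\in\frac12M$ and $u'\in\frac12M'$. Let $b=z-a$, $b'=z'-a'$ and $p=\frac12(a+a')$. The colours being equal, $p\in a+q\mathbb Z^d$.

Take any $x'\in\mathbb R^d$ with $\Phi_{z'}(x')\le h(z')+\rho$. Put $y'=z'-x'$ and

$$S=\tfrac12\Phi(a,b-u)+\tfrac14\Phi(x',y')+\tfrac14\Phi(a',b'+2u'),$$

$$S'=\tfrac12\Phi(a,b+u)+\tfrac14\Phi(a',b')+\tfrac14\Phi(a',b'-2u').$$

By (4) and the convexity of $F$,

$$\Phi(a,b-u)+\Phi(a,b+u)\le\Phi_z(a+u)+\Phi_z(a-u)\le2h(z)+2\rho .$$

The corresponding inequality holds for $\sigma'$ and $2u'$. It follows that $S+S'\le h(z)+h(z')+2\rho$.

The three points in $S'$ have weighted barycentre $(p,z'-p)$. Since $p$ is an integer point, (2) gives $S'\ge\Phi_{z'}(p)\ge h(z')-\rho$. The points in $S$ have weighted barycentre $(p',z-p')$, where $p'=p+\frac14(x'-a')$. Consequently

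$$\Phi_z\big(p+\tfrac14(x'-a')\big)\le S\le h(z)+3\rho.\tag{9}$$

First take $x'=a'\pm v'$, with $v'$ a vertex of $M'$. As $v'\in4q\mathbb Z^d$, (9) and (5) show that $p\pm\frac14v'\in a+\Lambda M$. Taking the half-sum and the half-difference gives

$$a'-a\in2\Lambda M,\qquad M'\subset4\Lambda M .$$

It follows that $b'-b=u-u'-(a'-a)\in5\Lambda M$.

Next take $x'\in(a'+q\mathbb Z^d)\cap\varepsilon\text{-argmin}\,\varphi_{z'}$. By (5) for $\sigma'$, $x'-a'=b'-y'\in\Lambda M'\subset4\Lambda^2M$. The five vectors

$$-u,\quad x'-a,\quad y'-b,\quad a'-a,\quad b'+2u'-b$$

therefore belong to $\lambda M$. The two components of $(p',z-p')$ add up to $a+b$, so the terms in $w$ cancel in the identity

$$S-\Phi(a,b)=\tfrac12\tilde G(-u)+\tfrac14\big[\tilde F(x'-a)+\tilde G(y'-b)+\tilde F(a'-a)+\tilde G(b'+2u'-b)\big].$$

The left side is at most $4\rho$, by (9) and (2). By Lemma 1.2, each of $\tilde F(x'-a)$ and $\tilde G(y'-b)$ is then at most $16\rho+5\beta\le6\beta$. Hence

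$$(f-w)(x')\le(F-w)(a)+6\beta+\varepsilon .$$

On the other hand $f-w\ge(F-w)(a)-\beta$ on $U_\sigma$, again by Lemma 1.2. Thus $x'\in X_\sigma$, and likewise $y'\in Y_\sigma$. ∎

### 1.3. THE RULE

Let $D=m^d$. Consider pairs $(z,c)$, where $z\in A+B$ and $c$ is a class of $\mathbb Z^d$ modulo $D$. We list all the pairs for which $c$ meets $\varepsilon\text{-argmin}\,\varphi_z$. We may also list any others for which $c$ meets $9\varepsilon\text{-argmin}\,\varphi_z$. To each listed pair, Proposition 1.1 associates a cell $(z,q,a,M)$, and $c\subset a+q\mathbb Z^d$ because $q$ divides $D$.

Examine these cells in any order. Let $\sigma'=(z',q,a',M')$ be the current one.

- If an already selected cell $\sigma=(z,q,a,M)$ of the same colour satisfies $z'\in z+\frac12M$, *attach* $\sigma'$ to one such $\sigma$.
- Otherwise, *select* $\sigma'$ and attach it to itself.

If the cell of $(z',c)$ is attached to $\sigma$, Proposition 1.3 gives

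$$c\cap\varepsilon\text{-argmin}\,\varphi_{z'}\subset X_\sigma\cap(z'-Y_\sigma).$$

It remains to count. Put $\mu=1/(10\Lambda)$. The sets $z+\mu M$ of the selected cells of one colour are pairwise disjoint. Suppose indeed that $z+\mu M$ meets $z'+\mu M'$, with $\sigma$ selected before $\sigma'$. Then $M'\subset4\Lambda M$ by Proposition 1.3, so $z'-z\in\mu(1+4\Lambda)M\subset\frac12M$. In that case $\sigma'$ would not have been selected.

Every integer point of $z+\mu M$ has the form $(a+u)+b$ with $a+u\in A$ and $b\in B$. For each colour we therefore have $\sum\#(\mu M)\le|A+B|$. Finally, by (3),

$$|U_\sigma+V_\sigma|\le\#(2\lambda M)\le(4\lambda/\mu+1)^d\,\#(\mu M).$$

Summing over the selected cells gives the announced rule.

**THEOREM 1.4.** *For every $d$ there are integers $C,D,\kappa$ with the following property. Let $f,g$ have finite nonempty domains $A,B\subset\mathbb Z^d$, and let $\delta(f)+\delta(g)\le\varepsilon<+\infty$. Then there is a finite family $(U_i,V_i,w_i)$, where $w_i\in\mathbb R^d$ and $U_i,V_i$ are the sets of integer points of two integer translates of one parallelotope, such that:*

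*(i) $\sum_i|U_i+V_i|\le C\,|A+B|$;*

*(ii) for every $z\in A+B$ and every class $c$ modulo $D$, there is an index $i$ for which*

$$c\cap\varepsilon\text{-argmin}\,\varphi_z\ \subset\ \kappa\varepsilon\text{-argmin}_{U_i}(f-w_i)\ \cap\ \big(z-\kappa\varepsilon\text{-argmin}_{V_i}(g-w_i)\big).$$

REMARKS. (1) The bound (i) is optimal up to the value of $C$, since (ii) forces the sets $U_i+V_i$ to cover $A+B$.

(2) When both defects vanish, one may take $\varepsilon=0$. The optimal splittings are then covered by products of sets, of linear total size, on which $f$ and $g$ are affine with a common slope.

(3) The proof gives $\kappa=O(d^{11})$ and $C=(2d)^{O(d^2)}$. We have not tried to reduce these constants.

## 2. Computation of Inf-Convolutions

From now on $A$ and $B$ are boxes, that is, products of intervals of integers. After a translation, both contain $0$. The functions $f$ and $g$ are integer-valued and given by their tables. We set $N=|A+B|\ge2$, and $\Delta\ge1$ is an integer.

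We count operations on a word RAM whose words can hold $N$, $\Delta$ and the values of $f$ and $g$. All implied constants depend only on $d$.

### 2.1. THREE SUBROUTINES

The first subroutine is the classical encoding of values as exponents. The idea of exploiting a common affine part on a block comes from [5]. Recall that two polynomials of degree less than $n$, with coefficients $0$ or $1$, can be multiplied in $O(n\log2n)$ operations by the fast Fourier transform.

**LEMMA 2.1.** *Let $X,Y$ be nonempty subsets of translates of a box of $\mathbb Z^k$ with $s$ points, $k\le d$. Let $w$ be a rational vector occupying $O(1)$ words. Assume that $f$ and $g$ are integer-valued on $X$ and $Y$, and that $f-w$ and $g-w$ have oscillation $O(\Delta)$ there. Then, for each $z$, the sum $f(x)+g(y)$ takes $O(\Delta)$ values on $\{(x,y)\in X\times Y:x+y=z\}$. These values and their multiplicities can be tabulated for all $z$ in $O(s\Delta\log(2s\Delta))$ operations.*

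*Proof.* Let $\alpha=\min_X(f-w)$ and $\alpha'=\min_Y(g-w)$. Put $f_0=\lfloor2(f-w-\alpha)\rfloor$ and $g_0=\lfloor2(g-w-\alpha')\rfloor$. Since $f(x)+g(y)$ is an integer,

$$f(x)+g(y)=\big\lceil\tfrac12(f_0(x)+g_0(y))+\langle w,x+y\rangle+\alpha+\alpha'\big\rceil .$$

It thus suffices to multiply $\sum_{x\in X}\xi^xt^{f_0(x)}$ by $\sum_{y\in Y}\xi^yt^{g_0(y)}$. After a shift of exponents, Kronecker substitution turns these into univariate polynomials of degree $O(s\Delta)$. ∎

Call a rational object *small* if it is described by $O(1)$ numbers of $O(\log N)$ bits. Linear algebra on small objects costs $O(1)$ operations, and so does the passage between vertices and inequalities. The Hermite normal form gives, in $O(\log N)$ operations, a small affine parametrization of the integer points of a small affine subspace, or shows that there are none.

The next lemma is the rounding step of Lenstra's method [9].

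**LEMMA 2.2.** *Given a small polytope $K\subset\mathbb R^k$ with nonempty interior, one finds in $O(\log N)$ operations small unimodular coordinates in which the coordinate widths $r_1,\dots,r_k$ of $K$ satisfy $r_1\cdots r_k\le c_k\operatorname{vol}K$.*

*Proof.* Let $E$ be the matrix of the edges at one vertex of a largest simplex spanned by vertices of $K$. Then $K$ lies in a translate of $E[-1,1]^k$, and $|\det E|\le k!\operatorname{vol}K$. The width of $K$ for the linear form $\ell$ is at most $2\sqrt k\,\|E^T\ell\|$. The algorithm of [8] finds, in $O(\log N)$ operations, a basis $\ell_1,\dots,\ell_k$ of $\mathbb Z^k$ with $\prod\|E^T\ell_i\|\le2^{k(k-1)/4}|\det E|$. These forms are the required coordinates. ∎

We shall not compute $F$ or $G$. We must therefore minimize a convex function from inexact values at integer points only. For exact values, methods of this kind are given in [11]. The version below follows the scheme of [9], with a cut that tolerates errors.

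**PROPOSITION 2.3.** *Let $\Omega\subset\mathbb R^k$ be a small polytope, $k\le d$, and let $\varepsilon\ge0$ be given. Let $\psi$ be a real function on $\Omega\cap\mathbb Z^k$, computable in $O(1)$ operations. Assume that $\Psi\le\psi\le\Psi+\varepsilon$ on $\Omega\cap\mathbb Z^k$, for some unknown convex function $\Psi$ on $\Omega$. Then in $O(\log^2N)$ operations one finds a point of $4\varepsilon\text{-argmin}\,\psi$, or finds that $\Omega\cap\mathbb Z^k$ is empty.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. The procedure returns the best point at which it has evaluated $\psi$, and reports emptiness if there is none.

Let $x^*$ be a minimizer, if one exists. Starting from $K=\Omega$, we maintain a polytope $K\subset\Omega$ such that either $x^*\in K$ or a $4\varepsilon$-minimizer has already been evaluated. Let $n_0$ be a large integer depending only on $k$. One round goes as follows.

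If $K$ is empty, stop. If $K$ has empty interior, apply the induction hypothesis to the section of $\Omega$ by a small hyperplane containing $K$, and stop. Otherwise pass to the coordinates of Lemma 2.2. If some $r_i<n_0$, the integer points of $K$ lie in at most $n_0$ hyperplanes. Apply the induction hypothesis to each, and stop. In each of these cases, the invariant shows that the answer is correct.

Suppose now that all $r_i\ge n_0$. Consider the sublattice $\Gamma=\prod_i\lfloor r_i/n_0\rfloor\mathbb Z$, and rescale the axes so that $\Gamma$ has unit mesh. The coordinate widths of $K$ then lie in $[n_0,2n_0]$, and $\operatorname{vol}K\ge n_0^k/c_k$.

By a *cube* we mean a set $s+[-1,1]^k$ with $s\in\Gamma$. A compact convex set containing no cube contains no ball of radius $2\sqrt k$. By John's ellipsoid theorem, it lies in a slab of width $4k^{3/2}$. A set of diameter $O(n_0)$ in a slab of width $O(1)$ has volume $O(n_0^{k-1})$, with constants independent of $n_0$. For $n_0$ large, $K$ therefore contains a cube.

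Evaluate $\psi$ at the boundedly many points of $K\cap\Gamma$. Choose a cube $Q\subset K$ minimizing $t=\max_{Q\cap\Gamma}\psi$, and set

$$Z=\{s\in K\cap\Gamma:\psi(s)<t-\varepsilon\},\qquad K'=\Omega\cap(2\operatorname{co}Z-Q).$$

On $\operatorname{co}Z$ we have $\Psi<t-\varepsilon$, so $\psi<t$ at its integer points. By the choice of $Q$, the set $\operatorname{co}Z$ contains no cube. Hence $K'$ has diameter $O(n_0)$ and lies in a slab of width $O(1)$. For $n_0$ large, $\operatorname{vol}K'\le\frac12\operatorname{vol}K$.

We check that $K'$ satisfies the invariant. We may assume that $x^*\in K$ and $t>\psi(x^*)+4\varepsilon$. The set $\frac12(x^*+Q)\subset K$ is a translate of $[0,1]^k$, so it contains a point $s$ of $\Gamma$. Since $\Psi\le t$ on $Q$,

$$\psi(s)\le\tfrac12(\psi(x^*)+t)+\varepsilon<t-\varepsilon .$$

Thus $s\in Z$, and $x^*\in\Omega\cap(2s-Q)\subset K'$. We replace $K$ by $K'$ and begin a new round.

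In the original coordinates, $K'$ is the intersection of $\Omega$ with the hull of boundedly many integer points of $2\Omega-\Omega$. So the polytopes remain uniformly small. The initial volume is $N^{O(1)}$, and a round that does not stop has $\operatorname{vol}K\ge n_0^k/c_k$. There are therefore $O(\log N)$ rounds, each of cost $O(\log N)$, followed by $O(1)$ calls in dimension $k-1$. ∎

### 2.2. INF-CONVOLUTION OF TWO NEARLY CONVEX FUNCTIONS

For $d=1$ and two functions of defect at most $\Delta$, Bringmann and Cassis [5] compute $f\Box g$ in time $N\Delta$ up to logarithmic factors; see also [10]. Bui [6] has reduced the bound to $O(N\Delta\log(N\Delta))$. On a cube of $\mathbb Z^d$, applying these results to every pair of parallel rows costs about $N^{2-1/d}\Delta$ operations. We know of no better published bound for general $d$ in terms of $N$ and $\Delta$.

We now carry out the construction of Section 1, with $\varepsilon=\Delta\ge\delta(f)+\delta(g)$.

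*The list.* Fix $z$. For each class $c$ modulo $D$ that meets the box $A\cap(z-B)$, Proposition 2.3 gives a $4\varepsilon$-minimizer $x_c$ of $\varphi_z$ over $c$. Let $\nu=\min_c\varphi_z(x_c)$, so that $h(z)\le\nu\le h(z)+4\varepsilon$. We list $(z,c)$ when $\varphi_z(x_c)\le\nu+5\varepsilon$. Every class that meets $\varepsilon\text{-argmin}\,\varphi_z$ is listed, and $x_c\in9\varepsilon\text{-argmin}\,\varphi_z$ for every listed class.

*The cells.* To apply Proposition 1.1 with $x=x_c$, we only need families satisfying (6). The rest of its proof is linear algebra on small objects. We find these families by the exchange method used for barycentric spanners [2].

For each $j$, start from the empty family $e^j$. The integer points outside $2\Pi(e^j)$ are those of a union of $2d$ small half-spaces. In each half-space, apply Proposition 2.3 to $e\mapsto\varphi_z(x+e)$ on the points of $m^j\mathbb Z^d$ in its domain.

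- Suppose a returned point $e$ has value at most $\varphi_z(x)+\tau_j+4\varepsilon$. If $e$ lies outside the span of the family, add it. Otherwise one of its coefficients exceeds $2$ in absolute value, and we substitute $e$ for the corresponding vector. Then repeat.
- If no such point is returned, then $R_j\subset2\Pi(e^j)$, and (6) holds.

There are at most $d$ additions. Each substitution at least doubles the volume spanned by the family, which lies between $1$ and $N^{O(1)}$. So there are $O(\log N)$ steps, and all the cells are obtained in $O(N\log^3N)$ operations.

*The selection.* When $\sigma=(z,q,a,M)$ is selected, identify $\mathbb Z^d\cap\operatorname{span}M$ with $\mathbb Z^k$ and apply Lemma 2.2 to $M=\Pi(v)$. The case $k=0$ is trivial. All the widths are at least $2$. Moreover $\operatorname{vol}M=2^k|\det v|\le2^k\#M$, since $|\det v|$ counts the integer points of $\sum[0,1[\,v_i$. Thus, in these coordinates, the integer points of $\lambda M$ lie in a box with $s_\sigma=O(\#M)$ points.

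By scanning this box we obtain $X_\sigma$ and $Y_\sigma$. In a table reserved for the colour of $\sigma$, we also mark each integer point of $z+\frac12M$ with a pointer to $\sigma$. Each later cell is then attached or selected after a single look-up. By Theorem 1.4(i), $\sum s_\sigma=O(N)$, so this stage costs $O(N\log N)$.

*The values.* For each selected $\sigma$ and each class $c$ meeting $X_\sigma$, apply Lemma 2.1 to $X_\sigma\cap c$ and $Y_\sigma$, in the coordinates just found. The total cost is $O(N\Delta\log(N\Delta))$.

For a listed pair $(z,c)$ whose cell is attached to $\sigma$, we read off in $O(\Delta)$ operations the values of $\varphi_z$ on $c\cap X_\sigma\cap(z-Y_\sigma)$, with their multiplicities. For fixed $z$ these sets are disjoint, and their union contains $\Delta\text{-argmin}\,\varphi_z$. This establishes the following result.

**THEOREM 2.4.** *Fix $d$. Let $f,g$ be integer-valued functions on boxes $A,B\subset\mathbb Z^d$, with $N=|A+B|$, and let an integer $\Delta\ge\max(1,\delta(f)+\delta(g))$ be given. A deterministic algorithm computes, in*

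$$O\big(N\log^3N+N\Delta\log(N\Delta)\big)$$

*operations, the values $(f\Box g)(z)$ and the cardinalities of the sets $r\text{-argmin}\,\varphi_z$, for all $z\in A+B$ and $r=0,\dots,\Delta$.*

REMARKS. (1) The output contains $N(\Delta+1)$ cardinalities, so the bound is optimal for this task up to logarithmic factors. We claim no lower bound for the values of $f\Box g$ alone.

(2) The second term is what Lemma 2.1 costs for functions with values in $[0,\Delta]$. Up to the first term, one can thus add arbitrary integer-valued convex functions to such data at no extra cost.

### 2.3. ONE ARBITRARY FUNCTION ON THE LINE

Let $d=1$. If $g$ is exactly convex and $f$ is arbitrary, matrix searching [1] gives $f\Box g$ in linear time. The results of [5], [6] and [10] allow a defect, but require it to be small for both functions. A deconvolution lets us combine the two kinds of hypothesis. Recall from [12] that

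$$(f\boxminus g)(z)=\sup\{f(z+u)-g(u):u\in B\}.$$

Below, $-f$ denotes the function equal to $-f$ on $A$ and to $+\infty$ elsewhere, and similarly for $-g$.

**THEOREM 2.5.** *Let $f,g$ be integer-valued functions on finite intervals $A,B\subset\mathbb Z$, with $N=|A+B|$. Assume that at least one of $\delta(f)$, $\delta(-f)$, $\delta(g)$, $\delta(-g)$ is at most $\Delta$, where $\Delta\ge1$. Then the finite values of $f\Box g$ and of $f\boxminus g$ can be computed deterministically in $O(N\Delta\log^2N\log(N\Delta))$ operations.*

*Proof.* The deconvolution is finite exactly when $z+B\subset A$. It then equals $-((-f)\Box\check g)(z)$, where $\check g(y)=g(-y)$. It is therefore enough to treat $f\Box g$, and by symmetry we may suppose that the assumption bears on $g$.

A planar convex hull computation gives a convex or concave function $G$ such that $g-G$ has oscillation at most $\Delta$ on $B$.

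Partition $\{(x,z):x\in A,\ z-x\in B\}$ into maximal dyadic squares. There are $O(N/n)$ squares of side $n$, because their parents meet the boundary of a parallelogram of perimeter $O(N)$. The sides thus sum to $O(N\log N)$. It suffices to compute, on one such square $I\times J$ of side $n$, the numbers

$$\min_{x\in I}\big(f(x)+g(z-x)\big),\qquad z\in J,\tag{10}$$

in $O(n\Delta\log N\log(N\Delta))$ operations.

Let $\prec$ be the usual order on $J$ if $G$ is convex, and the reverse order if $G$ is concave. The matrix $W(x,z)=G(z-x)$ satisfies

$$W(x,z)+W(x',z')\le W(x,z')+W(x',z)\qquad(x<x',\ z\prec z').\tag{11}$$

This property is unchanged when a function of $x$ or of $z$ is added. By [1], the minima of the rows, or of the columns, of such a matrix are found in $O(n)$ operations. We can therefore compute an inf-convolution followed by a deconvolution:

$$H(z)=\min_{x\in I}\big(f(x)+G(z-x)\big),\qquad\hat f(x)=\max_{z\in J}\big(H(z)-G(z-x)\big).$$

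We also obtain the least minimizer $\xi(z)$ in the definition of $H(z)$. By (11), it is nondecreasing for $\prec$.

Put $s(x,z)=\hat f(x)+G(z-x)-H(z)$. This matrix is nonnegative and satisfies (11). For each $x$ it vanishes at some $(x,z_x)$. Since $\hat f\le f$, we have $s(\xi(z),z)=0$, and $s(x,z)\le\Delta$ whenever $x$ is optimal in (10). Define

$$E^\pm=\{(x,z)\in I\times J:s(x,z)>\Delta,\ \pm(x-\xi(z))>0\}.$$

Let $(x,z)\in E^+$. For $z'\prec z$, (11) gives

$$s(x,z')\ge s(x,z)+s(\xi(z),z')-s(\xi(z),z)>\Delta .$$

So $(x,z')\in E^+$, and in particular $z\prec z_x$. For $x'>x$, (11) now gives

$$s(x',z)\ge s(x,z)+s(x',z_x)-s(x,z_x)>\Delta .$$

Thus $E^+$ is stable under increasing $x$ and decreasing $z$, in the order $\prec$. The same argument shows that $E^-$ is stable under the opposite moves.

We can now subdivide dyadically, as in [5]. Discard a square contained in $E^+$ or in $E^-$, keep a square disjoint from both, and split any other into four. By monotonicity, two corners of the square decide the case.

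For each sign, every antidiagonal of squares of side $r$ contains at most one square meeting both $E^\pm$ and its complement. So $O(n/r)$ squares of side $r$ are examined. The kept squares have total side $O(n\log N)$, and they contain all the optimal pairs of (10).

On a kept square $I'\times J'$ of side $r$ we have $0\le s\le\Delta$. The interval $J'-I'$ has endpoints $y\pm(r-1)$ for some $y$, and the four corners give

$$|G(y-r+1)+G(y+r-1)-2G(y)|\le2\Delta .$$

Let $w$ be the slope of the chord of $G$ over this interval, with $w=0$ if $r=1$. The distance between $G$ and its chord is concave, nonnegative, and at most $\Delta$ at the midpoint. It is therefore at most $2\Delta$ throughout. Hence $g-w$ has oscillation at most $3\Delta$ on $J'-I'$.

Consequently, for $z\in J'$, every minimizer of $\varphi_z$ over $I'$ belongs to $X=3\Delta\text{-argmin}_{I'}(f-w)$. Lemma 2.1, applied to $X$ and $Y=J'-I'$, gives these minima in $O(r\Delta\log(N\Delta))$ operations. Taking the least result over the kept squares gives (10) within the required time. ∎

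REMARK. This proof uses the order of the line through (11). For $d\ge2$, Theorems 1.4 and 2.4 assume a bound on both defects, and we have not removed that assumption.
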